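# The Price of Unbiased Triggering in Contextual Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of contextual combinatorial bandits with probabilistically triggered arms (C²MAB-T). Liu et al. (2023) state a regret bound $\tilde O(d\sqrt T)$ for this model under the triggering probability and variance modulated (TPVM) condition, with no polynomial dependence on the batch size $K$. Their model has independent outcomes and *unbiased* triggering: being triggered does not change an arm's mean. We show that no algorithm attains this bound under these assumptions. The minimax regret is $\tilde\Theta(d\sqrt{KT})$, and it is $\tilde\Theta(dK^{1/4}\sqrt T)$ when the triggered set is also monotone in the outcomes. Both lower bounds use linear expected rewards, fixed features, and triggering probabilities of at least $1/2$. One oracle-efficient algorithm matches both. The same algorithm attains $\tilde O(d\sqrt T)$ when triggering is ignorable in the sense of missing-data theory, which covers the standard applications.

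## 1. Introduction

**Table 1.** Summary of the main results for C²MAB-T.

| | Triggering | Regret under TPM | Regret under TPVM |
|---|---|---|---|
| Stated by Liu et al. (2023) | unbiased | $\tilde O(B_1d\sqrt{KT})$ | $\tilde O(B_vd\sqrt T)$ |
| **Main Result 1** | unbiased | $\tilde\Theta(B_1dK\sqrt T)$ | $\tilde\Theta(B_vd\sqrt{KT})$ |
| **Main Result 2** | monotone | $\tilde\Theta(B_1dK^{3/4}\sqrt T)$ | $\tilde\Theta(B_vdK^{1/4}\sqrt T)$ |
| **Main Result 2** | monotone, $B_p$-smooth | $\tilde\Theta(B_1d\sqrt{\kappa KT})$ | $\tilde\Theta(B_vd\sqrt{\kappa T})$ |
| Additional Result | ignorable | $\tilde\Theta(B_1d\sqrt{KT})$ | $\tilde\Theta(B_vd\sqrt T)$ |

*Here $\kappa=1+\min\{B_pK,\sqrt K\}$, $d\ge2$, and the number of arms is unrestricted. The TPM column assumes $T\ge Kd^2$. The TPVM column assumes $1\le\lambda\le2$, $B_v\le B_1\sqrt K/4$ and $T\ge(B_1Kd/B_v)^2$.*

In a combinatorial bandit with probabilistically triggered arms, each action reveals the outcomes of a random set of at most $K$ base arms (Chen et al., 2016; Wang & Chen, 2017). That set may depend on the outcomes themselves, as it does in cascading bandits and influence maximization. To keep empirical means meaningful, Wang & Chen (2017) assume $\mathbb E[X_i\mid i\text{ is triggered}]=\mathbb E[X_i]$.

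Liu et al. (2023) carry this assumption over to C²MAB-T, where the means are linear in $d$-dimensional features. The agent now pools all observations of a round to estimate one parameter. Their regret bounds rely on $K$ independent outcomes being worth $K$ samples.

We ask how many samples they are worth once they have passed through an unbiased triggering rule. In the worst case the answer is $O(1)$. For monotone rules it is about $\sqrt K$.

**Contributions.** Table 1 summarizes the results.

First, we prove an $\Omega(B_vd\sqrt{KT})$ lower bound on instances that satisfy every hypothesis of Theorems 1–3 of Liu et al. (2023). Those three theorems therefore need an additional assumption, whichever algorithm is used.

Second, we study monotone triggering, a property shared by cascades and influence propagation. Monotonicity removes exactly half of the exponent of $K$. We also find the dependence on the smoothness coefficient $B_p$ of the triggering probabilities. This coefficient appears only in a lower-order term in Liu et al. (2023), but it governs the leading term of the minimax regret.

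Third, we give an algorithm that matches both lower bounds. Its regret depends on the triggering rule through a single variance-inflation factor. For ignorable triggering this factor is one, so the leading terms claimed for the standard applications remain attainable.

**Related Work.** Linear contextual semi-bandits were introduced by Qin et al. (2014). For linear rewards, Takemura et al. (2021) prove an $\Omega(d\sqrt{KT})$ lower bound, which reads $\Omega(B_vd\sqrt T)$ in our notation. To our knowledge, it was the best lower bound available for C²MAB-T. Li et al. (2016) and Vial et al. (2022) treat cascading feedback. Variance-modulated smoothness is due to Merlis & Mannor (2019) and Liu et al. (2022). Liu et al. (2024) extend C²MAB-T to logistic means under the same unbiasedness assumption.

*Correlated* outcomes are known to make a batch less informative (Kveton et al., 2015; Degenne & Perchet, 2016; Merlis & Mannor, 2020; Qin & Zhang, 2026). Our outcomes are independent, and the entire loss comes from triggering. The idea of clustering errors that are individually unbiased comes from hat-guessing puzzles (Ebert et al., 2003). Our monotone rule is inspired by the random monotone formulas of Talagrand (1996).

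## 2. Problem Setting

We use the model of Liu et al. (2023). There are $m$ arms, an action set $\mathcal S$, and an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. In round $t$ the agent sees features with $\|\phi_t(i)\|_2\le1$ and chooses $S_t\in\mathcal S$. The outcomes $X_{t,i}$ are then drawn as independent Bernoulli variables with means $\mu_{t,i}=\langle\theta^*,\phi_t(i)\rangle$.

A set $\tau_t\sim D_{\rm trig}(S_t,X_t)$ is triggered, and the agent observes $\tau_t$ and $(X_{t,i})_{i\in\tau_t}$. The reward $R(S_t,X_t,\tau_t)\ge0$ has mean $r(S_t;\mu_t)$. Both $D_{\rm trig}$ and $R$ are known.

The agent has an oracle that, given $\mu$, returns an $\alpha$-approximate maximizer of $r(\cdot;\mu)$ with probability at least $\beta$. With $S_t^*$ optimal for $\mu_t$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\, r(S_t^*;\mu_t)-r(S_t;\mu_t)\big).$$
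Our lower bounds have $\alpha=\beta=1$ and allow unlimited computation. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Key Quantities and Conditions

Let $\tilde S$ be the set of arms that $S$ can trigger, so that $|\tilde S|\le K$. Write $p_i=p_i^{\mu,S}=\Pr[i\in\tau]$, $V_i=\mu_i(1-\mu_i)$ and $\xi_i=X_i-\mu_i$. Let $p_{\min}$ be the smallest positive triggering probability. The following conditions are those of Liu et al. (2023), and each is required for all $S,\mu,\mu'$.

**Condition 1 (Reward monotonicity).** If $\mu\le\mu'$, then $r(S;\mu)\le r(S;\mu')$.

**Condition 2 (Triggering probability modulated smoothness, TPM).** $|r(S;\mu')-r(S;\mu)|\le B_1\sum_ip_i|\mu_i'-\mu_i|$.

**Condition 3 (TPVM).** If $\mu'=\mu+\zeta+\eta$ with $\zeta,\eta\in[-1,1]^m$, then
$$|r(S;\mu')-r(S;\mu)|\le B_v\Big(\sum_ip_i^\lambda\zeta_i^2/V_i\Big)^{1/2}+B_1\sum_ip_i|\eta_i|.$$

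**Condition 4 ($B_p$-smoothness).** For all $i$, $|p_i^{\mu',S}-p_i^{\mu,S}|\le B_p\sum_jp_j^{\mu,S}|\mu_j'-\mu_j|$.

Since $r$ and $p_i$ are polynomials in $\mu$, Condition 3 extends from $(0,1)^m$ to $[0,1]^m$ with $0/0=0$. It implies Condition 2, and also the variance modulated (VM) condition, in which each $p_i$ with $i\in\tilde S$ is replaced by 1. Conversely, Cauchy–Schwarz shows that Condition 2 implies Condition 3 with coefficients $(B_1\sqrt K/2,B_1,2)$.

**Definition 1.** A triggering rule is

- *unbiased* if $\mathbb E[\mathbb I\{i\in\tau\}\xi_i]=0$ for all $S,\mu,i$;
- *monotone* if it is unbiased and, for each $S$, can be written as $\tau(X,\omega)$ for an independent seed $\omega$, where the maps $\tau(\cdot,\omega)$ are all increasing or all decreasing under inclusion;
- *ignorable* if $\Pr[\tau=A\mid X=x]$ depends only on $(x_i)_{i\in A}$, for all $S$ and $A$.

Unbiasedness is the assumption of Liu et al. (2023). Ignorability is the missing-at-random condition of Rubin (1976).

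Let $\partial_if(x)$ denote the change in $f$ when $x_i$ goes from 0 to 1. Then $\mathbb E[f(X)\xi_i]=V_i\,\mathbb E[\partial_if(X)]$. Hence a rule is unbiased exactly when $\Pr[i\in\tau\mid X=x]$ does not depend on $x_i$.

We write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. Appendix A lists the standard facts (H1)–(H4) that we use.

## 3. Lower Bound for C²MAB-T under Unbiased Triggering

Call an instance *regular* if all of the following hold:

- its features are fixed, and $p_{\min}\ge1/2$;
- its reward can be computed from the feedback and has a mean that is linear in $\mu$;
- it satisfies Condition 1, and Condition 3 with coefficients $(B_v,\,4B_v/\sqrt K,\,2)$.

**Theorem 1.** *Let $K\ge6$, $d\ge2$, $T\ge d^2$ and $B_v>0$. There is a regular instance with unbiased triggering and $B_p=0$ on which every algorithm has, for some $\theta^*$,*
$$\mathrm{Reg}(T)=\Omega\big(B_vd\sqrt{KT}\big)=\Omega\big(B_1dK\sqrt T\big).$$

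**Discussion.** Take $B_v=1$, $d=K$ and $T=K^4$. Theorems 1–3 of Liu et al. (2023) each give $\tilde O(K^3)$, even with the regularizer of order $K$ that their proofs use. Theorem 1 gives $\Omega(K^{3.5})$. The gap in their argument lies in its concentration bounds, which treat the triggered arms of one round as successive martingale differences. Unbiasedness does not provide such an ordering.

**Analysis.** Both of our lower bounds are assembled from copies of a single action, which we call a *gadget*. Put $n=\lfloor K/3\rfloor\ge K/4$. A gadget has two blocks of arms, $A_+$ and $A_0$, and possibly a third block $A_-$. Each block is indexed by $[n]$. The triggered set is the union of two independent parts.

1. A uniform index $I\in[n]$ is drawn. Arm $I$ of each block $A_\pm$ is triggered, together with every arm of $A_0$ except arm $I$.
2. An *inner rule* acts on $A_+\cup A_-$. It is unbiased, and for every outcome vector it triggers each of these arms with probability at least $1/2$.

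The reward is $B_v\sqrt n$ times the outcome of arm $I$ of $A_+$. The block $A_0$ serves only to display $I$, so that the feedback determines the reward. Thus
$$r(\mu)=\frac{B_v}{\sqrt n}\sum_{i\in A_+}\mu_i .$$
Since $p_i^2\ge1/4\ge V_i$, Cauchy–Schwarz gives Condition 3 with coefficients $(B_v,2B_v/\sqrt n,2)$. An instance with fixed features that is made of disjoint gadgets is therefore regular and unbiased.

Let $P_\varepsilon$ be the law of the feedback when the means on $A_+,A_0,A_-$ are $\frac12+\varepsilon,\frac12,\frac12-\varepsilon$. For $J\ge64$, call the gadget *$J$-opaque* if
$$H^2(P_\varepsilon,P_{\varepsilon'})\le J(\varepsilon-\varepsilon')^2\quad\text{whenever }|\varepsilon|,|\varepsilon'|\le J^{-1/2}.$$
Informally, one round is then worth $O(J)$ samples.

**Lemma 1.** *If $d\ge2$ and $T\ge d^2$, disjoint copies of a $J$-opaque gadget form an instance with minimax regret at least $\frac1{12}B_v(d-1)\sqrt{nT/J}$.*

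*Proof.* We use the standard hypercube argument (Lattimore & Szepesvári, 2020, Chapter 24). Let $k=d-1$ and $\delta=1/(6\sqrt{JT})$. Take one gadget for each $S\in\{\pm1\}^k$. Give its blocks $A_\pm$ the features $(1/\sqrt2,\pm S/\sqrt{2k})$, and give $A_0$ the feature $(1/\sqrt2,0)$. For $\sigma\in\{\pm1\}^k$, let $\theta_\sigma=(1/\sqrt2,\sqrt{2k}\,\delta\sigma)$.

All these vectors have norm at most one. Under $\theta_\sigma$, action $S$ has $\varepsilon=\delta\langle S,\sigma\rangle$, and $|\varepsilon|\le k\delta\le J^{-1/2}$.

Flipping one coordinate of $\sigma$ changes the feedback law of any action by $H^2\le4J\delta^2$. Summing out the rounds from last to first shows that the two transcript laws satisfy $1-H^2\ge(1-4J\delta^2)^T$. Their total variation distance is thus at most $\sqrt{8JT}\,\delta<1/2$.

For uniform $\sigma$, it follows that $\Pr[S_{t,j}\ne\sigma_j]\ge1/4$ for all $t$ and $j$. Each wrong coordinate costs $2B_v\sqrt n\,\delta$. Summing over $t$ and $j$ proves the lemma. ∎

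*Proof of Theorem 1.* Omit the block $A_-$. The inner rule draws independent hidden rates $a_0,a_1\in[1/2,1]$. It then triggers each arm with outcome $j$ independently with probability $a_j$.

Let each $\log a_j$ have density $\frac2{\log 2}\sin^2(\pi x/\log2)$ on $[-\log2,0]$. The location Fisher information of this density is $4\pi^2/\log^22<83$. Because $\mathbb Ea_0=\mathbb Ea_1$, the probability $\Pr[i\in\tau\mid X=x]$ is constant in $x$. So the rule is unbiased and $B_p=0$.

Put $\nu=\frac12+\varepsilon\in[\frac14,\frac34]$. Given the rates, each arm of $A_+$ other than $I$ independently shows 1 with probability $\nu a_1$, shows 0 with probability $(1-\nu)a_0$, and is otherwise hidden. The feedback can therefore be simulated, without knowing $\nu$, from the three independent variables $\nu a_1$, $(1-\nu)a_0$ and $X_I$. By (H1), (H2) and (H4),
$$H^2(P_\varepsilon,P_{\varepsilon'})\le\frac{83}8\Big(\log^2\frac{\nu}{\nu'}+\log^2\frac{1-\nu}{1-\nu'}\Big)+(\nu-\nu')^2\le333(\varepsilon-\varepsilon')^2 .$$
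Lemma 1 with $J=333$ completes the proof. ∎

**Remark 1.** This rule can be implemented so that the decision for arm $i$ never reads $X_i$. Trigger $i$ with probability $a_\pi$, where $\pi$ is the parity of the *other* outcomes in $A_+$. Since $a_0$ and $a_1$ are exchangeable, $D_{\rm trig}$ is unchanged.

**Remark 2.** The inner rule that triggers all of $A_+$ gives a $64n$-opaque gadget. This gadget is ignorable and monotone, with $B_p=0$. Lemma 1 then recovers the known rate $\Omega(B_vd\sqrt T)$.

## 4. Lower Bound for C²MAB-T under Monotone Triggering

The rule of Section 3 is not monotone. Requiring monotonicity helps, but a polynomial dependence on $K$ remains.

**Theorem 2.** *Let $K\ge6$, $d\ge2$, $T\ge d^2$, $B_v>0$ and $B_p\ge0$. There is a regular instance with monotone triggering that satisfies Condition 4 with coefficient $B_p$, on which every algorithm has, for some $\theta^*$,*
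$$\mathrm{Reg}(T)=\Omega\Big(B_vd\sqrt{T\big(1+\min\{B_pK,\sqrt{K/\log K}\}\big)}\Big).$$

**Discussion.** For $B_p\ge K^{-1/2}$ the bound is $\tilde\Omega(B_vdK^{1/4}\sqrt T)$. A batch-size independent guarantee for this class would require $B_p=\tilde O(1/K)$. By comparison, cascading bandits have $B_p=1$.

### 4.1 The Panel Rule

Fix a real number $h\ge\max\{4,\sqrt{n\log n}\}$. A *panel* is a pair $(s,F)$ with $s>0$ and $F\subseteq A_+\cup A_-$. In a *panel process*, the values $s$ form a Poisson process with intensity
$$h\,s^{-1}e^{s(n-2h)}\,ds .$$
Given $s$, each of the $2n$ arms joins $F$ independently with probability $1-e^{-s}$.

Each of the blocks $A_+$ and $A_-$ receives its own panel process and its own variable $\Gamma'\sim\mathrm{Gamma}(h,h)$, all independent. Gamma laws are written with shape first and rate second. The inner rule triggers arm $i$ if either of the following occurs:

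- a private coin succeeds, which has probability $1-\frac12e^{-\Gamma'}$;
- some panel of its block contains $i$, and all *other* members of that panel have outcome 1.

For every seed, this rule is increasing in the outcomes, and the decision for $i$ ignores $X_i$. It is therefore monotone. The coins ensure that every arm is triggered with probability at least $1/2$.

### 4.2 Results and Analysis for the Panel Rule

Define
$$y=\#\{\text{zeros in }A_+\cup A_-\}-n+2h ,$$
and let $y_{-i}$ be the same quantity with arm $i$ left out of the count.

**Lemma 2.** *The panel gadget satisfies Condition 4 with $B_p=1/h$.*

*Proof.* Given $X=x$, the panels that trigger $i$ have total intensity
$$h\int_0^\infty s^{-1}(1-e^{-s})e^{-sy_{-i}}\,ds .$$
By Frullani's integral this equals $h\log(1+1/y_{-i})$ if $y_{-i}>0$. Otherwise it is infinite. So no panel triggers $i$ with probability $g(y_{-i})$, where
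$$g(y)=\Big(\frac y{y+1}\Big)^h\ \text{ for }y>0,\qquad g(y)=0\ \text{ for }y\le0. \tag{1}$$
With $u=1/(y+1)$ and $h\ge4$, we have
$$g'(y)=hu^2(1-u)^{h-1}\le\frac{4e^{-2}h}{(h-1)^2}\le\frac1h .$$
Now $\Pr[i\notin\tau\mid X=x]=c\,g(y_{-i})$ for a constant $c\le1/2$. Hence $|\partial p_i/\partial\mu_j|\le1/(2h)$ for $j\in A_+\cup A_-$, and all other derivatives vanish. The claim follows because $p_j\ge1/2$ at every mean vector. ∎

**Lemma 3.** *The panel gadget is $O(h)$-opaque.*

The proof is in Appendix B. The idea is that zeros are triggered one at a time, whereas a panel with no zero triggers about $n/h$ ones at once. About $h$ such panels matter. The fraction of ones that are triggered thus fluctuates by $h^{-1/2}$, which hides any smaller change in the mean.

The panels are very sensitive to $y$, so their activity could itself reveal $\varepsilon$. The block $A_-$ prevents this by keeping $\mathbb Ey=2h$ for every $\varepsilon$. The remaining fluctuations of $y$ have order $\sqrt n$, which is why $h$ must be at least about $\sqrt n$.

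*Proof of Theorem 2.* If $B_pK\le1$, use Remark 2. Otherwise take $h=\max\{4,\sqrt{n\log n},1/B_p\}$ and combine Lemmas 1–3. ∎

## 5. Algorithm and Regret Analysis under the TPM/TPVM Condition

Fix $T\ge3$. A triggering rule has *dispersion* $\kappa\in[1,K]$ if, for all $S$, $\mu$ and $a\in\mathbb R^m$,
$$\mathbb E\Big(\sum_{i\in\tau}a_i\xi_i\Big)^2\le\kappa\sum_{i\in\tilde S}\Big(p_i+\frac1T\Big)V_ia_i^2 . \tag{2}$$

Algorithm 1 modifies VAC²-UCB (Liu et al., 2023), whose optimistic variance goes back to Lattimore et al. (2015). It enlarges the confidence radius by a factor $\sqrt\kappa$. It also gives less weight to uncertain arms, in the spirit of Zhou & Gu (2022).

**Algorithm 1** (Dispersion-aware C²-UCB)

Set $\rho^2=1200\,\kappa d\log(KT)$, $\gamma=\rho^2/4$, $G_1=\gamma\mathbf I$ and $b_1=0$. For $t=1,\dots,T$:

1. Compute $\hat\theta_t=G_t^{-1}b_t$ and the widths $u_{t,i}=\rho\|\phi_t(i)\|_{G_t^{-1}}$.
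2. Let $\bar\mu_{t,i}$ and $\underline\mu_{t,i}$ be $\langle\phi_t(i),\hat\theta_t\rangle\pm u_{t,i}$, clipped to $[0,1]$.
3. Let $\bar V_{t,i}$ be the maximum of $x(1-x)$ on $[\underline\mu_{t,i},\bar\mu_{t,i}]$. Set $w_{t,i}=\big(\bar V_{t,i}+\frac K\kappa u_{t,i}+\frac1{KT}\big)^{-1}$.
4. Play $S_t=\mathrm{ORACLE}(\bar\mu_t)$ and observe the feedback.
5. Set $G_{t+1}=G_t+\sum_{i\in\tau_t}w_{t,i}\phi_t(i)\phi_t(i)^\top$ and $b_{t+1}=b_t+\sum_{i\in\tau_t}w_{t,i}X_{t,i}\phi_t(i)$.

**Theorem 3.** *Suppose that triggering is unbiased with dispersion $\kappa$, and that Conditions 1 and 3 hold with $\lambda\ge1$. Then Algorithm 1 has*
$$\mathrm{Reg}(T)=O\big(B_vd\sqrt{\kappa T}\log(KT)+B_1Kd^2\log^2(KT)\big).$$
*Under Conditions 1 and 2, the same bound holds with $B_v=B_1\sqrt K/2$.*

**Lemma 4.** *Inequality (2) holds with*

1. *$\kappa=K$ for unbiased rules;*
2. *$\kappa=1+\sqrt{K\log T}$ for monotone rules, and also $\kappa=1+B_pK/4$ if they satisfy Condition 4;*
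3. *$\kappa=1$ for ignorable rules, which are always unbiased.*

**Discussion.** Taking the smallest applicable $\kappa$ gives every upper bound in Table 1. None of these bounds involves $p_{\min}$, and Theorem 3 does not need Condition 4.

**Analysis.** Theorem 3 is proved in Appendix C. We prove Lemma 4 here, since it explains the exponents.

*Proof of Lemma 4.* Put $f_i=\mathbb I\{i\in\tau\}$ and $c_{ij}=\mathbb E[f_if_j\xi_i\xi_j]$. Unbiasedness gives $c_{ii}=p_iV_i$, so part 1 follows from Cauchy–Schwarz.

For part 2, note that $\partial_if_i(x,\omega)$ has a fixed sign and has mean zero over $\omega$. It therefore vanishes almost surely. Let $i\ne j$, and condition on $\omega$ and on all outcomes except $X_i$ and $X_j$. Then $f_i$ depends only on $X_j$, and $f_j$ depends only on $X_i$. Hence
$$0\le c_{ij}=V_iV_j\,\mathbb E[\partial_jf_i\,\partial_if_j]\le V_iV_j\min\Big\{\Big|\frac{\partial p_i}{\partial\mu_j}\Big|,\Big|\frac{\partial p_j}{\partial\mu_i}\Big|\Big\}. \tag{3}$$
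As $c$ is symmetric and nonnegative, $\sum_{i\ne j}a_ia_jc_{ij}\le\sum_ia_i^2\sum_{j\ne i}c_{ij}$. It remains to bound these row sums.

Under Condition 4, $|\partial p_j/\partial\mu_i|\le B_pp_i$. Row $i$ then sums to at most $p_iV_iB_pK/4$.

For the other bound we use the usual estimate for the total influence of a monotone function (O'Donnell, 2014). Let $Y=\pm\sum_{j\in\tilde S}\xi_j$, with the sign given by the direction of monotonicity, and let $u=\sqrt{K\log T}$. Then
$$\sum_{j\in\tilde S}V_j\Big|\frac{\partial p_i}{\partial\mu_j}\Big|=\mathbb E[f_iY]\le up_i+\mathbb E(Y-u)_+\overset{(a)}\le up_i+\frac K{4u}e^{-2u^2/K}\le u\Big(p_i+\frac1T\Big),$$
where (a) integrates Hoeffding's inequality. Together with (3), this proves part 2.

For part 3, write $\Pr[\tau=A\mid X=x]=q(A,x_A)$. For every $\mu$,
$$\sum_A\sum_{x_A}q(A,x_A)\prod_{k\in A}\mu_k^{x_k}(1-\mu_k)^{1-x_k}=1 .$$
Applying $V_i\,\partial/\partial\mu_i$ gives unbiasedness. Applying $V_iV_j\,\partial^2/\partial\mu_i\partial\mu_j$ gives $c_{ij}=0$ for $i\ne j$. ∎

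## 6. Applications

A rule is ignorable if it reveals arms one at a time, and chooses the next arm (or stops) using only revealed outcomes and independent randomness. Cascading bandits, influence maximization with edge feedback, multi-layered network exploration and probabilistic maximum coverage all have this form. With the smoothness coefficients listed by Liu et al. (2023), Theorem 3 gives their leading terms for these applications up to logarithmic factors. Our examples do not affect their non-contextual or non-triggering results.

For $d=2$, our instances have two actions and $m\le2K$ arms. Theorem 1 then gives $\Omega(B_v\sqrt{mT})$, a rate that Liu et al. (2022) attain up to logarithms without any features. Under unbiased triggering alone, a two-dimensional model can thus be as hard as learning every mean separately.

In these two-action instances all means lie in $\{\frac12,\frac12\pm\delta\}$. They are therefore also logistic instances, with scalar features in $\{0,\pm1\}$. The batch-size independent bound of Liu et al. (2024) likewise requires more than unbiasedness.

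## 7. Conclusion

The minimax regret of C²MAB-T depends on the structure of the triggering rule as well as on the smoothness of the reward. Under TPVM, the exponent of the batch size is $0$ for ignorable rules, $1/4$ for monotone rules and $1/2$ for unbiased rules. We have not determined the exact logarithmic factors or the best additive term. Our instances use up to $K2^{d-1}$ arms, and the joint dependence on $d$ and $K$ with polynomially many arms is left open.

# Appendix

Appendix A collects facts about the Hellinger distance. Appendix B proves Lemma 3, and Appendix C proves Theorem 3.

## A. Facts about the Hellinger Distance

**(H1)** $H$ is a metric, and it does not increase when the same randomized map is applied to both laws. $H^2$ is jointly convex and is subadditive over products. Also $\mathrm{TV}\le\sqrt2H$ and $2H^2(P,Q)\le\log\sum_oP(o)^2/Q(o)$.

**(H2)** If all masses of $P$ and $Q$ are at least $c$, then $H^2(P,Q)\le\sum_o(P(o)-Q(o))^2/(8c)$. In particular, Bernoulli laws with means $\nu,\nu'\in[\frac14,\frac34]$ have $H^2\le(\nu-\nu')^2$.

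**(H3)** $H^2(P_{W,O},Q_{W,O})\le2H^2(P_W,Q_W)+2\,\mathbb E_{W\sim P_W}H^2(P_{O|W},Q_{O|W})$. This is the triangle inequality through the law $P_WQ_{O|W}$.

**(H4)** Suppose $t\mapsto\sqrt{P_t(o)}$ is absolutely continuous for almost every $o$, and the Fisher information is at most $\mathcal I$ between $t$ and $t'$. Then $H^2(P_t,P_{t'})\le\mathcal I\,(t-t')^2/8$.

## B. Proof of Lemma 3 (Section 4)

In B.1–B.3 we fix an outcome vector with $y\in[h,3h]$ and consider one block.

### B.1 The conditional law of the triggered set

An arm with outcome 1 is triggered by a panel exactly when it belongs to a panel with no zero. The values $s$ of these panels form a Poisson process with intensity $hs^{-1}e^{-sy}ds$. Their sum $\Gamma$ satisfies
$$\mathbb Ee^{-t\Gamma}=\exp\Big(-h\int_0^\infty(1-e^{-ts})s^{-1}e^{-sy}ds\Big)=(1+t/y)^{-h},$$
so $\Gamma\sim\mathrm{Gamma}(h,y)$. Given these values $s$, each arm with outcome 1 avoids all such panels independently with probability $e^{-\Gamma}$.

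An arm with outcome 0 is triggered by a panel exactly when it is the only zero of that panel. The corresponding families of panels are disjoint from each other and from the panels with no zero, so they are independent. By (1), each zero escapes with probability $g(y-1)$.

Now include the private coins. Given $\Gamma$ and $\Gamma'$, the inner rule triggers each arm with outcome $j$ independently with probability $a_j=1-e^{-v_j}$, where
$$v_0=\log2+\Gamma'+h\log\frac y{y-1},\qquad v_1=\log2+\Gamma'+\Gamma .$$
The two blocks use independent copies of $(a_0,a_1)$. The law of this pair depends on the outcomes only through $y$.

### B.2 Rescaling one rate

We show that, for $j\in\{0,1\}$,
$$\mathbb E(1-a_j)^{-2}=O(1), \tag{4}$$
and that replacing $a_j$ by $ca_j$, for $c\in(0,1)$, changes the law of $(a_0,a_1)$ by
$$H^2=O(h)\log^2c. \tag{5}$$

Let $\psi=(h-1)/\Gamma-y$ and $\psi'=(h-1)/\Gamma'-h$ be the logarithmic derivatives of the two Gamma densities. We have $\mathbb Ee^{2\Gamma}=(1-2/y)^{-h}\le16$. Tilting by $e^{2\Gamma}$ gives the law $\mathrm{Gamma}(h,y-2)$, under which
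$$\mathbb E\psi^2=\frac{(y-2)^2}{h-2}+4=O(h).$$
Thus $\mathbb E[e^{2\Gamma}\psi^2]=O(h)$. The same bounds hold for $\Gamma'$ and $\psi'$. Since $h\log\frac y{y-1}\le4/3$, we have $e^{2v_j}=O(e^{2\Gamma+2\Gamma'})$. This proves (4).

Let $f$ be the density of $(v_0,v_1)$. Then $\partial_{v_1}\log f=\psi$ and $\partial_{v_0}\log f=\psi'-\psi$. Put $\ell_j=\log a_j$, so that $dv_j/d\ell_j=e^{v_j}-1$. The density of $(\ell_0,\ell_1)$ is $f\cdot(e^{v_0}-1)(e^{v_1}-1)$. Its logarithmic derivative in $\ell_j$ is $(e^{v_j}-1)\partial_{v_j}\log f+e^{v_j}$. The Fisher information for a shift of $\ell_j$ is therefore at most
$$\mathbb E\big[e^{2v_j}(1+|\psi|+|\psi'|)^2\big]=O(h).$$
Since $h\ge4$, the square root of this density is continuously differentiable on $(-\infty,0)^2$. It tends to zero as either coordinate increases to 0 with the other fixed. So (H4) applies to its extension by zero, and (5) follows.

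### B.3 Adding one arm

Let $Q_{k_0,k_1}$ be the law of $(N_0,N_1)$, where $N_j\sim\mathrm{Bin}(k_j,a_j)$ independently given $(a_0,a_1)$. We keep $y$ fixed and show that, for $k\ge1$,
$$H(Q_{k_0,k},Q_{k_0,k+1})=O(\sqrt h/k). \tag{6}$$
The same proof applies to the other index.

For $a\in(0,1)$, put $a'=ak/(k+1)$ and $b=a'/(1-a')$. Also put
$$Z=\frac{a^2}{a'}+\frac{(1-a)^2}{1-a'}=1+\frac b{k^2}.$$
For $P=\mathrm{Bin}(k,a)$ and $Q=\mathrm{Bin}(k+1,a')$, the binomial theorem gives
$$\begin{aligned}\sum_l\frac{P(l)^2}{Q(l)}&=\sum_{l=0}^k\binom kl\Big(\frac{a^2}{a'}\Big)^l\Big(\frac{(1-a)^2}{1-a'}\Big)^{k-l}\frac{k+1-l}{(k+1)(1-a')}\\&=Z^{k-1}\frac{Z-a}{1-a'}=\Big(1+\frac b{k^2}\Big)^{k-1}\Big(1-\frac bk+\frac{b(1+b)}{k^2}\Big)\le e^{b^2/k^2}.\end{aligned}$$
Since $b\le(1-a)^{-1}$, (H1) gives $H^2(P,Q)\le\frac12k^{-2}(1-a)^{-2}$.

By convexity and (4), replacing $\mathrm{Bin}(k,a_1)$ by $\mathrm{Bin}(k+1,a_1k/(k+1))$ moves the law of $(N_0,N_1)$ by $H=O(1/k)$. By (5), restoring the rate to $a_1$ moves it by $H=O(\sqrt h/k)$. This proves (6).

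### B.4 Changing the means

Let $|\varepsilon|,|\varepsilon'|\le\min\{1/8,h^{-1/2}\}$ and $\Delta=|\varepsilon-\varepsilon'|$. The block $A_0$ reveals nothing except $I$, on which we condition.

**Reduction to counts.** Let $O$ list four counts: the triggered zeros and the triggered ones among the $n-1$ other arms of each block $A_\pm$. The feedback law is invariant under permutations of these arms within each block. So the feedback can be simulated from $O$ and the two outcomes with index $I$, without knowing $\varepsilon$.

Pair the arms of $A_+$ and $A_-$ by index. Let $W$ consist of the two outcomes of pair $I$ and the outcome sums of all other pairs. Note that $W$ determines $y$. It suffices to compare the laws of $(W,O)$.

**The law of $W$.** A pair has sum $0,1,2$ with probabilities $\frac14-\varepsilon^2$, $\frac12+2\varepsilon^2$, $\frac14-\varepsilon^2$. By (H1) and (H2), the two laws of $W$ satisfy
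$$H^2\le2\Delta^2+O(n)(\varepsilon^2-\varepsilon'^2)^2=O(1+n/h)\Delta^2=O(h)\Delta^2, \tag{7}$$
where the last step uses $n\le h^2$.

**The law of $O$ given $W$.** Let $n_j$ be the number of pairs other than $I$ with sum $j$. Let $M$ count those with sum 1 whose one lies in $A_+$. Given $W$,
$$M\sim\mathrm{Bin}(n_1,\nu),\qquad\nu=\frac12+\frac{2\varepsilon}{1+4\varepsilon^2}\in\Big[\frac14,\frac34\Big],\qquad|\nu-\nu'|\le2\Delta .$$
Given $W$ and $M$, the law $L_M$ of $O$ does not depend on $\varepsilon$. Write $\bar L_\nu=\mathbb E[L_M\mid W]$. For every $W$, (H1) and (H2) give
$$H^2(\bar L_\nu,\bar L_{\nu'})\le4n\Delta^2. \tag{8}$$

Call $W$ *good* if $y\in[h,3h]$ and $n_0,n_2\ge n/8$. Since $\mathbb Ey=2h$, Hoeffding's inequality gives $\Pr[|y-2h|>h]\le2e^{-h^2/n}\le2/n$. Each of $n_0$ and $n_2$ is binomial with $n-1$ trials and success probability at least $15/64$. Hence $W$ is good with probability $1-O(1/n)$.

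Fix a good $W$. We may assume $n_1\ge1$, since otherwise $\bar L_\nu$ is constant. Apart from pair $I$, block $A_+$ has $n_2+M$ ones and $n_0+n_1-M$ zeros. Block $A_-$ has $n_2+n_1-M$ ones and $n_0+M$ zeros. All four numbers are at least $n/8$. Increasing $M$ by one changes each of them by one and leaves $y$ unchanged. By B.1 and four uses of (6),
$$H^2(L_M,L_{M+1})=O(h/n^2)\qquad(0\le M<n_1). \tag{9}$$

Let $M'\sim\mathrm{Bin}(n_1-1,\nu)$. Then
$$\partial_\nu\bar L_\nu=n_1\mathbb E[L_{M'+1}-L_{M'}],\qquad\bar L_\nu=\mathbb E[\nu L_{M'+1}+(1-\nu)L_{M'}]\ge\tfrac14\mathbb E[L_{M'+1}+L_{M'}].$$
The Fisher information of $\bar L_\nu$ therefore satisfies
$$\sum_o\frac{(\partial_\nu\bar L_\nu(o))^2}{\bar L_\nu(o)}\overset{(a)}\le4n_1^2\,\mathbb E\sum_o\frac{(L_{M'+1}(o)-L_{M'}(o))^2}{L_{M'+1}(o)+L_{M'}(o)}\overset{(b)}\le16n_1^2\,\mathbb EH^2(L_{M'},L_{M'+1})\overset{(c)}=O(h),$$
where (a) is Cauchy–Schwarz, (b) uses $(\sqrt p+\sqrt q)^2\le2(p+q)$, and (c) is (9). By (H4), $H^2(\bar L_\nu,\bar L_{\nu'})=O(h)\Delta^2$ for good $W$.

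By (8), the remaining values of $W$ contribute $O(1/n)\cdot4n\Delta^2$ in expectation. Combining these bounds with (7) and (H3) gives $H^2(P_\varepsilon,P_{\varepsilon'})\le Ch\Delta^2$ for an absolute constant $C\ge64$. Finally, $(Ch)^{-1/2}\le\min\{1/8,h^{-1/2}\}$, so the gadget is $Ch$-opaque. ∎

## C. Proof of Theorem 3 (Section 5)

Let $\mathbb E_t$ denote expectation given the past, the features of round $t$, and $S_t$. Let $\mathcal N_t$ be the event $\|\hat\theta_t-\theta^*\|_{G_t}\le\rho$. On $\mathcal N_t$,
$$0\le\bar\mu_{t,i}-\mu_{t,i}\le2u_{t,i},\qquad V_{t,i}\le\bar V_{t,i}\le V_{t,i}+2u_{t,i}. \tag{10}$$
We always have $u_{t,i}\le2$, $w_{t,i}u_{t,i}\le\kappa/K$ and $w_{t,i}\le KT$.

### C.1 The confidence set

**Lemma 5.** *With probability at least $1-1/T$, the event $\mathcal N_t$ holds for all $t\le T$.*

*Proof.* We treat a whole round as one martingale increment. Fix $v$ with $\|v\|_2\le2$. Put $x_{s,i}=\langle\phi_s(i),v\rangle$ and
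$$Y_s=\sum_{i\in\tau_s}w_{s,i}x_{s,i}\xi_{s,i},\qquad U_s=\sum_{i\in\tau_s}w_{s,i}x_{s,i}^2,\qquad D_s=Y_s-\frac{U_s}{16}.$$
Let $\chi_s$ be the indicator that $\mathcal N_s$ holds and $\|v\|_{G_s}\le2\rho$. It is determined before round $s$.

If $\chi_s=1$, then $|x_{s,i}|\le\min\{2,2u_{s,i}\}$ and $w_{s,i}V_{s,i}\le1$. Hence $|Y_s|\le2\kappa$ and $U_s\le\sum_{i\in\tilde S_s}w_{s,i}x_{s,i}^2\le4\kappa$. Unbiasedness gives $\mathbb E_sY_s=0$, and (2) gives $\mathbb E_sY_s^2\le\kappa\,\mathbb E_sU_s+4\kappa^2/T$. It follows that
$$|D_s|\le3\kappa,\qquad\mathbb E_sD_s=-\mathbb E_sU_s/16,\qquad\mathbb E_sD_s^2\le3\kappa\,\mathbb E_sU_s+8\kappa^2/T .$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbb E_s\exp(\chi_sD_s/(48\kappa))\le e^{1/T}$.

Let $\mathcal V$ be a $(KT)^{-2}$-net of the Euclidean ball of radius 2, with $|\mathcal V|\le(5K^2T^2)^d$. By Ville's inequality and a union bound, with probability at least $1-1/T$,
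$$\sum_{s<t}\chi_sD_s\le48\kappa\big(1+\log(T|\mathcal V|)\big)\le288\,\kappa d\log(KT)\quad\text{for all }t\le T,\ v\in\mathcal V. \tag{11}$$

Suppose that (11) holds and that $t$ is the first round in which $\mathcal N_t$ fails. Rescale $\hat\theta_t-\theta^*$ to a vector $v_0$ with $\|v_0\|_{G_t}=\rho$. Then $\|v_0\|_2\le2$. Put $Z_t=\sum_{s<t}\sum_{i\in\tau_s}w_{s,i}\xi_{s,i}\phi_s(i)$. Since $G_t(\hat\theta_t-\theta^*)=Z_t-\gamma\theta^*$, we have
$$\langle v_0,Z_t\rangle>\rho^2-2\gamma=\rho^2/2 .$$
Also $\|Z_t\|_2\le(KT)^2$ and $G_t\preceq(\gamma+(KT)^2)\mathbf I$. The net point $v$ nearest to $v_0$ therefore satisfies $\langle v,Z_t\rangle>\rho^2/2-1$ and $\|v\|_{G_t}\le2\rho$.

For this $v$, we have $\chi_s=1$ for all $s<t$, and $\sum_{s<t}U_s\le4\rho^2$. Hence
$$\sum_{s<t}\chi_sD_s>\rho^2/4-1=300\,\kappa d\log(KT)-1,$$
which contradicts (11). ∎

### C.2 The regret bound

Rewards are nonnegative, so the oracle guarantee bounds the regret of round $t$ by
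$$\mathbb E\Big[\alpha\beta\big(r(S_t^*;\mu_t)-r(S_t^*;\bar\mu_t)\big)+\big(r(S_t;\bar\mu_t)-r(S_t;\mu_t)\big)\Big].$$
Each difference is at most $B_1K$. By Lemma 5, the rounds in which $\mathcal N_t$ fails contribute at most $2B_1K$ in total. On $\mathcal N_t$, the first difference is nonpositive by Condition 1.

For the second difference, put $z_{t,i}=w_{t,i}u_{t,i}^2$. On $\mathcal N_t$, (10) gives
$$u_{t,i}^2\le z_{t,i}\Big(V_{t,i}+\frac{3K}\kappa u_{t,i}+\frac1{KT}\Big),\qquad\text{so}\qquad u_{t,i}\le\sqrt{z_{t,i}V_{t,i}}+\frac{4K}\kappa z_{t,i}+\frac1{KT}.$$
As in Liu et al. (2022), we apply Condition 3 at the true mean. Take $\zeta_i=\min\{\bar\mu_{t,i}-\mu_{t,i},\,2\sqrt{z_{t,i}V_{t,i}}\}$, and let $\eta_i$ be the remainder. With $\Psi_t=\sum_ip_i^{\mu_t,S_t}z_{t,i}$, this gives
$$r(S_t;\bar\mu_t)-r(S_t;\mu_t)\le2B_v\sqrt{\Psi_t}+\frac{8B_1K}\kappa\Psi_t+\frac{2B_1}T. \tag{12}$$

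Let $\Lambda_t=\sum_{i\in\tau_t}w_{t,i}\|\phi_t(i)\|^2_{G_t^{-1}}$, and note that $\Lambda_t\le2\kappa/\rho^2\le1$. Then
$$\mathbb E\sum_t\Psi_t\overset{(a)}=\rho^2\,\mathbb E\sum_t\Lambda_t\overset{(b)}\le2\rho^2\,\mathbb E\log\frac{\det G_{T+1}}{\det G_1}\overset{(c)}\le4\rho^2d\log(KT)=O\big(\kappa d^2\log^2(KT)\big).$$
Step (a) is the triggering probability equivalence of Liu et al. (2023), namely $p_i^{\mu_t,S_t}=\mathbb E_t\mathbb I\{i\in\tau_t\}$. Step (b) is the elliptical potential argument (Abbasi-Yadkori et al., 2011), which uses $\det G_{t+1}\ge(1+\Lambda_t)\det G_t$ and $\Lambda_t\le2\log(1+\Lambda_t)$. Step (c) uses $G_{T+1}\preceq(\gamma+(KT)^2)\mathbf I$.

Summing (12) over $t$ and using $\mathbb E\sum_t\sqrt{\Psi_t}\le\big(T\,\mathbb E\sum_t\Psi_t\big)^{1/2}$ proves the bound under Condition 3. The bound under Condition 2 follows from the implication in Section 2.1. ∎
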